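# A Short Convergence Proof, under Corrected Hypotheses, for a Mixed Extragradient Algorithm for Bilevel Split Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ofem, Moshokoa, Kekana and Maharaj state that their doubly inertial extragradient algorithm converges strongly to the solution of a bilevel split variational inequality problem. Their operators are uniformly continuous, strongly monotone at the upper level and quasimonotone at the lower level. We show that this theorem is false as printed. Its proof relies on three properties that its hypotheses do not imply: a restriction on the averaging parameters, a positive lower bound on the step sizes, and a condition on approximate zeros of the lower-level operators. Assuming these, in forms no stronger than the original argument uses, we give a short proof of strong convergence of the unchanged algorithm to the solution over the dual solution set. This is the solution of the bilevel problem when the primal and dual solution sets agree. Examples on the real line show that none of the three conditions can be deleted. With backtracking step sizes, the second condition is not needed.

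*2020 Mathematics Subject Classification.* 47J20, 47J25.

*Key words and phrases.* bilevel split variational inequality; quasimonotone operator; extragradient method; strong convergence; counterexample.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The solution sets of the associated variational inequality and of its dual are

$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$
$$S_D(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$

Given such sets $K\subset H_1$ and $Q\subset H_2$, operators $T$ on $H_1$ and $S$ on $H_2$, and a bounded linear map $B:H_1\to H_2$, put

$$\Gamma=\{u\in VI(K,T):Bu\in VI(Q,S)\},\qquad \Gamma^*=\{u\in S_D(K,T):Bu\in S_D(Q,S)\}.$$

Finding a point of $\Gamma$ is the *split variational inequality problem* of Censor *et al.* [2]. For a strongly monotone operator $M$ on $H_1$, the *bilevel split variational inequality problem* (BSVIP) of Anh *et al.* [3] asks for $u^*\in\Gamma$ with

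$$\langle Mu^*,u-u^*\rangle\ge0,\quad\forall u\in\Gamma.\tag{1.1}$$

Methods for (1.1) usually combine the subgradient extragradient step [4] or Tseng's step [5] with Yamada's hybrid steepest descent step [8]. Lipschitz pseudomonotone operators are treated in this way in [3, 6, 7]. For a single quasimonotone inequality, Liu and Yang [9] analyzed self-adaptive step sizes. Wang *et al.* [10] extended that analysis to uniformly continuous operators, for which the step sizes may tend to zero.

Recently, Ofem *et al.* [1, Theorem 3.1] asserted strong convergence for (1.1) when $S,T$ are quasimonotone and $M,S,T$ are only uniformly continuous. Theirs is the only argument we know for their algorithm. It follows the customary route: a contraction estimate for the descent step, boundedness of the iterates, a scalar recursion, and a sequence lemma of the kind developed by Maingé [12] and Saejung and Yotkaew [13]. However, the contraction estimate [1, Lemma 2.9] forces $M$ to be Lipschitz. This raises a question:

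*Under what hypotheses is the theorem true, and how much of this machinery does its proof need?*

The theorem cannot be proved as printed, because it is false. Our results are as follows.

- We isolate three conditions, $(B_1)$–$(B_3)$ below, on which the argument of [1] relies without valid justification. We give a counterexample for the omission of each.
- Under these conditions and the hypotheses of [1], the algorithm converges strongly to the unique point of $VI(\Gamma^*,M)$. This point solves (1.1) when $\Gamma=\Gamma^*$. No operator is assumed Lipschitz, and the upper bound imposed in [1] on the parameter $\mu$ is removed.
- The proof uses one distance estimate and one weak compactness argument. It needs no contraction estimate, preliminary boundedness proof, sequence lemma, or estimate of $\|u_{n+1}-u_n\|$.
- With backtracking step sizes, the same proof works without $(B_2)$.

The method is to show that, eventually, the distance to the solution drops by a fixed multiple of the descent parameter whenever it exceeds a given threshold. Arguments in this spirit go back at least to Fukushima [14] in finite dimensions; see also [15]. Examining only the indices at which descent fails is also the idea behind [12, 13].

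Section 2 collects the tools, Section 3 contains the convergence proofs, and Section 4 gives the counterexamples. Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\to$ for strong convergence. The metric projection $P_C$ satisfies

$$\langle x-P_Cx,\,P_Cx-y\rangle\ge0,\quad\forall x\in H,\ y\in C.\tag{2.1}$$

The set $S_D(C,A)$ is closed and convex. If $A$ is continuous, then $S_D(C,A)\subset VI(C,A)$: test the dual inequality at $x+t(y-x)$, divide by $t$, and let $t\downarrow0$.

**Definition 2.1.** An operator $A$ is *$\alpha$-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in H$. It is *quasimonotone* if

$$\langle Ay,x-y\rangle>0\ \Longrightarrow\ \langle Ax,x-y\rangle\ge0,\quad\forall x,y\in H.$$

This is the standard notion and the one used in the proofs of [1], whose Definition 2.1(7) has a sign misprint.

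The next classical result serves only to define the limit point.

**Lemma 2.1** ([16, Chapter III, §1]). *If $A:H\to H$ is continuous and strongly monotone and $C$ is nonempty, closed and convex, then $VI(C,A)$ consists of exactly one point.*

**Lemma 2.2** (cf. [19]). *If $A:H\to H$ is uniformly continuous, there is $D>0$ such that $\|Ax-Ay\|\le1+D\|x-y\|$ for all $x,y\in H$.*

*Proof.* Choose $D$ so that points at distance at most $1/D$ have images at distance at most $1$. Divide the segment $[x,y]$ into at most $1+D\|x-y\|$ pieces of length at most $1/D$. □

The following alternative is a sequential form of a lemma of Hadjisavvas and Schaible [17]. It is essentially contained in [9, Lemma 3.3] and [11, proof of Theorem 4.1]. Perturbing the test point over a whole ball avoids the case distinctions made there.

**Lemma 2.3.** *Let $A:H\to H$ be continuous and quasimonotone. Suppose that $x_k\in C$, $x_k\rightharpoonup x$, and $\limsup_k\langle Ax_k,x_k-y\rangle\le0$ for every $y\in C$. Then $x\in S_D(C,A)$ or $Ax_k\to0$.*

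*Proof.* Since $C$ is weakly closed, $x\in C$. If $x\notin S_D(C,A)$, choose $y\in C$ with $\langle Ay,x-y\rangle>0$. As $A$ is continuous at $y$ and the bounded sequence $\{x_k\}$ converges weakly to $x$, there are $\rho>0$ and $k_0$ such that

$$\langle Ay',x_k-y'\rangle>0\quad\text{whenever }\|y'-y\|\le\rho\text{ and }k\ge k_0.$$

Quasimonotonicity gives $\langle Ax_k,x_k-y'\rangle\ge0$. Minimizing over $y'$ yields $\rho\|Ax_k\|\le\langle Ax_k,x_k-y\rangle$. Hence $Ax_k\to0$. □

**Definition 2.2.** We call $A$ *regular on $C$* if the conditions $x_k\in C$, $x_k\rightharpoonup x$ and $Ax_k\to0$ imply $x\in S_D(C,A)$.

**Remark 2.1.** Let $A$ be continuous and quasimonotone.

1. If $A$ is regular on $C$, then $VI(C,A)=S_D(C,A)$. This follows from Lemma 2.3 applied to a constant sequence.
2. Every monotone $A$ is regular, since $\langle Ay,y-x_k\rangle\ge\langle Ax_k,y-x_k\rangle\to0$.
3. The operator $A$ is also regular if $\|A(\cdot)\|$ is weakly sequentially lower semicontinuous and every zero of $A$ in $C$ lies in $S_D(C,A)$; compare the hypotheses in [10]. The first requirement is automatic in finite dimensions, and the second for pseudomonotone operators.

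## 3. Main Results

We first restate the hypotheses and the algorithm of [1].

**Assumption 3.1.**

- $(A_1)$ $K$ and $Q$ are nonempty closed convex subsets of the real Hilbert spaces $H_1$ and $H_2$. The map $B:H_1\to H_2$ is bounded, linear and nonzero, with adjoint $B^*$.
- $(A_2)$ $M:H_1\to H_1$ is $\alpha$-strongly monotone, and $T:H_1\to H_1$ and $S:H_2\to H_2$ are quasimonotone. All three are uniformly continuous.
- $(A_3)$ $\Gamma^*\ne\emptyset$.
- $(A_4)$ $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$, and $0\le\gamma_n\le1-\beta_n$.
- $(A_5)$ $\epsilon_n,\xi_n>0$ and $(\epsilon_n+\xi_n)/\beta_n\to0$. The sequences $\{p_n\}$ and $\{q_n\}$ are nonnegative and summable.

**Algorithm 3.1** ([1]). Choose $\phi,\lambda_1,\tau_1,\mu>0$, $\psi\ge3$, $\lambda,\tau,c\in(0,1)$ and $u_0,u_1\in H_1$, and set $h_0=u_0$. Inside a minimum, a quotient with nonpositive denominator is read as $+\infty$. For $n\ge1$, perform the following steps.

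**Step 1.** Choose $0\le\phi_n\le\min\left\{\phi,\frac{\epsilon_n}{n^2\|u_n-u_{n-1}\|}\right\}$ and set

$$r_n=u_n+\phi_n(u_n-u_{n-1}),\qquad x_n=Br_n.$$

**Step 2.** Set

$$v_n=P_Q(x_n-\lambda_nSx_n),\qquad z_n=P_{Q_n}(x_n-\lambda_nSv_n),$$

where $Q_n=\{y\in H_2:\langle x_n-\lambda_nSx_n-v_n,y-v_n\rangle\le0\}$.

**Step 3.** Set $h_n=r_n+\delta_nB^*(z_n-x_n)$, where $\delta_n=\frac{c\|z_n-x_n\|^2}{\|B^*(z_n-x_n)\|^2}$ if the denominator is nonzero, and $\delta_n=0$ otherwise.

**Step 4.** Choose $0\le\psi_n\le\min\left\{\frac{n-1}{n+\psi-1},\frac{\xi_n}{\|h_n-h_{n-1}\|}\right\}$ and set

$$w_n=h_n+\psi_n(h_n-h_{n-1}),\quad e_n=P_K(w_n-\tau_nTw_n),\quad d_n=e_n-\tau_n(Te_n-Tw_n).$$

**Step 5.** Set $u_{n+1}=\gamma_nu_n+(1-\gamma_n)d_n-\beta_n\mu Md_n$, and update

$$\begin{aligned}
\lambda_{n+1}&=\min\left\{\frac{\lambda(\|x_n-v_n\|^2+\|z_n-v_n\|^2)}{2\langle Sx_n-Sv_n,z_n-v_n\rangle},\ \lambda_n+p_n\right\},\\
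\tau_{n+1}&=\min\left\{\frac{\tau\|w_n-e_n\|}{\|Tw_n-Te_n\|},\ \tau_n+q_n\right\}.
\end{aligned}\tag{3.1}$$

The additional conditions are these.

**Assumption 3.2.**

- $(B_1)$ $\beta_n/(1-\gamma_n)\to0$.
- $(B_2)$ $\inf_n\lambda_n>0$ and $\inf_n\tau_n>0$.
- $(B_3)$ If $e_n\rightharpoonup x$ and $Te_n\to0$ along a subsequence, then $x\in S_D(K,T)$. If $v_n\rightharpoonup y$ and $Sv_n\to0$ along a subsequence, then $y\in S_D(Q,S)$.

**Remark 3.1.** The proof in [1] uses each of these conditions, in the same or a stronger form.

1. To obtain its (3.75), it discards a factor $1-\gamma_n-\beta_n\ell$, where $\ell$ is a constant. This presumes $\limsup\gamma_n<1$, which implies $(B_1)$.
2. It derives $(B_2)$ in its Lemma 3.1 by treating the additive constant in $\|Sx-Sy\|\le D\|x-y\|+\epsilon$ as a fixed multiple of $\|x-y\|$. This amounts to Lipschitz continuity. If $S$ and $T$ are $L$-Lipschitz, then $(B_2)$ does hold, because the quotients in (3.1) are at least $\lambda/L$ and $\tau/L$.
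3. Before its (3.62), it infers $\liminf\|Sv_{n_j}\|>0$ from $v_{n_j}\in Q$ alone, and it handles $T$ by analogy. This would make $(B_3)$ hold vacuously.

Assumption 3.1 is in force throughout this section. The rule (3.1) and condition $(B_2)$ enter the proof only through the next lemma.

**Lemma 3.1.** *Suppose $(B_2)$ holds.*

*(a) There is $\theta\in(0,1)$ such that, for all large $n$,*

$$2\lambda_n\langle Sx_n-Sv_n,z_n-v_n\rangle\le\theta(\|x_n-v_n\|^2+\|z_n-v_n\|^2),\qquad\|d_n-e_n\|\le\theta\|w_n-e_n\|.$$

*(b) If $x_n-v_n\to0$ and $w_n-e_n\to0$ along a subsequence, then $(x_n-v_n)/\lambda_n\to0$ and $(w_n-e_n)/\tau_n\to0$ along it.*

*Proof.* The sequence $\lambda_n+\sum_{k\ge n}p_k$ is nonincreasing, so $\lambda_n$ converges. Its limit is positive, whence $\lambda_n/\lambda_{n+1}\to1$. Likewise $\tau_n/\tau_{n+1}\to1$. By (3.1), the inequalities in (a) hold with $\lambda\lambda_n/\lambda_{n+1}$ and $\tau\tau_n/\tau_{n+1}$, respectively, in place of $\theta$. Thus any $\theta\in(\max\{\lambda,\tau\},1)$ will do. Part (b) is immediate. □

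Define the residual $R_n\ge0$ by

$$R_n^2=\|x_n-v_n\|^2+\|h_n-r_n\|^2+\|w_n-e_n\|^2.$$

The next lemma combines the standard estimates for the steps of [4] and [5].

**Lemma 3.2.** *Suppose $(B_2)$ holds and let $u^*\in\Gamma^*$. There is $\kappa>0$ such that, for all large $n$,*

$$\|d_n-u^*\|^2+\kappa R_n^2\le(\|u_n-u^*\|+\epsilon_n+\xi_n)^2.\tag{3.2}$$

*Proof.* Put $\kappa=\min\{1/c-1,\ c(1-\theta)/\|B\|^2,\ 1-\theta^2\}$ and $y=Bu^*$. We omit the index $n$ on vectors.

By (2.1), $y\in Q\subset Q_n$. The definition of $z$, the inclusion $y\in S_D(Q,S)$ and the inclusion $z\in Q_n$ give, respectively,

$$\langle x-\lambda_nSv-z,z-y\rangle\ge0,\quad\lambda_n\langle Sv,v-y\rangle\ge0,\quad\langle x-\lambda_nSx-v,v-z\rangle\ge0.$$

Their sum is

$$\langle x-z,z-y\rangle\ge\langle x-v,z-v\rangle-\lambda_n\langle Sx-Sv,z-v\rangle.$$

Using $2\langle x-v,z-v\rangle=\|x-v\|^2+\|z-v\|^2-\|x-z\|^2$ and Lemma 3.1(a), we obtain

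$$\begin{aligned}
2\langle B^*(x-z),r-u^*\rangle&=2\|x-z\|^2+2\langle x-z,z-y\rangle\\
&\ge\|x-z\|^2+(1-\theta)\|x-v\|^2.
\end{aligned}\tag{3.3}$$

If $B^*(x-z)\ne0$, then $\delta_n\ge c/\|B\|^2$ and $\delta_n\|x-z\|^2=\|h-r\|^2/c$. Therefore

$$\begin{aligned}
\|r-u^*\|^2-\|h-u^*\|^2&=2\delta_n\langle B^*(x-z),r-u^*\rangle-\|h-r\|^2\\
&\ge\kappa(\|h-r\|^2+\|x-v\|^2).
\end{aligned}\tag{3.4}$$

If $B^*(x-z)=0$, then $h=r$ and (3.3) gives $x=v$, so (3.4) still holds.

Next, $w-d=(w-\tau_nTw-e)+\tau_nTe$. Hence (2.1) and $u^*\in S_D(K,T)$ give $\langle w-d,e-u^*\rangle\ge0$. By Lemma 3.1(a),

$$\begin{aligned}
\|w-u^*\|^2-\|d-u^*\|^2&=\|w-e\|^2-\|d-e\|^2+2\langle w-d,e-u^*\rangle\\
&\ge\kappa\|w-e\|^2.
\end{aligned}\tag{3.5}$$

Finally, $\|w-h\|\le\xi_n$ and $\|h-u^*\|\le\|r-u^*\|$, so

$$\|w-u^*\|^2\le\|h-u^*\|^2+2\xi_n\|r-u^*\|+\xi_n^2.$$

Together with (3.4) and (3.5), this gives $\|d-u^*\|^2+\kappa R_n^2\le(\|r-u^*\|+\xi_n)^2$. Since $\|r_n-u_n\|\le\epsilon_n$, (3.2) follows. □

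**Lemma 3.3.** *Suppose $(B_2)$ and $(B_3)$ hold. If $R_n\to0$ and $d_n\rightharpoonup\bar u$ along a subsequence, then $\bar u\in\Gamma^*$.*

*Proof.* All limits are taken along the subsequence. The differences $d_n-e_n$, $e_n-w_n$, $w_n-h_n$, $h_n-r_n$ and $Br_n-v_n$ tend to zero. Thus $e_n\rightharpoonup\bar u$ and $v_n\rightharpoonup B\bar u$. For $y\in K$, (2.1) gives

$$\langle Te_n,e_n-y\rangle\le\left\langle\frac{w_n-e_n}{\tau_n}+Te_n-Tw_n,\ e_n-y\right\rangle.$$

The right side tends to zero by Lemma 3.1(b) and the uniform continuity of $T$. Lemma 2.3 and $(B_3)$ now give $\bar u\in S_D(K,T)$. The same argument with $(Q,S,x_n,v_n,\lambda_n)$ in place of $(K,T,w_n,e_n,\tau_n)$ gives $B\bar u\in S_D(Q,S)$. □

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for every $\mu>0$, the sequence $\{u_n\}$ of Algorithm 3.1 converges strongly to the unique point $u^*$ of $VI(\Gamma^*,M)$.*

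*If $T$ is regular on $K$ and $S$ is regular on $Q$, then $(B_3)$ is automatic, $\Gamma=\Gamma^*$, and $u^*$ is the unique solution of the BSVIP (1.1).*

*Proof.* The set $\Gamma^*$ is nonempty, closed and convex, so Lemma 2.1 provides $u^*$. The second assertion follows from Definition 2.2 and Remark 2.1(1). To prove convergence, put

$$s_n=\frac{\mu\beta_n}{1-\gamma_n},\quad g_n=d_n-s_nMd_n,\quad a_n=\|u_n-u^*\|,\quad t_n=\|d_n-u^*\|.$$

Then $u_{n+1}=\gamma_nu_n+(1-\gamma_n)g_n$. We have $s_n\to0$ by $(B_1)$, and $\epsilon_n+\xi_n=o(s_n)$ because $s_n\ge\mu\beta_n$.

Fix $\eta>0$. We claim that

$$\|g_n-u^*\|\le\max\{a_n,\,3\eta/\alpha\}-\eta s_n\quad\text{for all large }n.\tag{3.6}$$

Suppose the inequality fails along a subsequence, and restrict $n$ to that subsequence. For large $n$ we then have $a_n+\epsilon_n+\xi_n\le\|g_n-u^*\|+2\eta s_n$. Insert this in (3.2) and expand the square, using $\|g_n-u^*\|\le t_n+s_n\|Md_n\|$ in the cross term:

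$$t_n^2+\kappa R_n^2\le t_n^2-2s_n\langle Md_n,d_n-u^*\rangle+4\eta s_nt_n+s_n^2(\|Md_n\|+2\eta)^2.$$

Cancel $t_n^2$, divide by $2s_n$ and apply strong monotonicity:

$$\frac{\kappa R_n^2}{2s_n}+\alpha t_n^2+\langle Mu^*,d_n-u^*\rangle\le2\eta t_n+\frac{s_n}{2}(\|Md_n\|+2\eta)^2.\tag{3.7}$$

By Lemma 2.2, the last term is $o(1)(1+t_n^2)$. Hence

$$\alpha t_n^2\le(\|Mu^*\|+2\eta)t_n+o(1)(1+t_n^2),$$

so $t_n$ is bounded, and so is $Md_n$. Now (3.7) gives $R_n^2=O(s_n)\to0$.

Pass to a further subsequence with $d_n\rightharpoonup\bar u$ and $t_n\to t$. Lemma 3.3 gives $\bar u\in\Gamma^*$, so $\langle Mu^*,\bar u-u^*\rangle\ge0$. In the limit, (3.7) yields $\alpha t^2\le2\eta t$, that is, $t\le2\eta/\alpha$. But $g_n-d_n\to0$, so the failure of (3.6) gives $t\ge3\eta/\alpha$. This contradiction proves (3.6).

By (3.6) and convexity of the norm,

$$a_{n+1}\le\max\{a_n,\,3\eta/\alpha\}-\eta\mu\beta_n\quad\text{for all large }n.$$

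Since $\sum\beta_n=\infty$, the sequence $a_n$ cannot remain above $3\eta/\alpha$. Once it is at most $3\eta/\alpha$ at a large index, it stays so. As $\eta>0$ was arbitrary, $a_n\to0$. □

**Remark 3.2.** Given the other hypotheses, $(B_3)$ is necessary as well as sufficient. Indeed, if $u_n\to u^*\in\Gamma^*$, then (3.2) gives $d_n\to u^*$ and $R_n\to0$. Hence $e_n\to u^*$ and $v_n\to Bu^*$, which implies $(B_3)$.

For non-Lipschitz $S$ and $T$, condition $(B_2)$ can fail. It can be avoided by the familiar backtracking rule (see [5] and the discussion in [10]). In place of (3.1), let $\lambda_n$ and $\tau_n$ be the largest numbers in $\{1,\frac12,\frac14,\dots\}$ for which the resulting points $v_n$ and $e_n$ satisfy

$$\lambda_n\|Sx_n-Sv_n\|\le\lambda\|x_n-v_n\|,\qquad\tau_n\|Tw_n-Te_n\|\le\tau\|w_n-e_n\|.\tag{3.8}$$

**Theorem 3.2.** *Under Assumption 3.1, the rule (3.8) is well defined. If it is used and $(B_1)$ and $(B_3)$ hold, then the conclusions of Theorem 3.1 hold without $(B_2)$.*

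*Proof.* It suffices to check that the search terminates and that the conclusions of Lemma 3.1 hold. We treat $T$; the argument for $S$ is the same.

Fix $w$ and put $e(t)=P_K(w-tTw)$. We use the known inequalities (cf. [18])

$$\|w-e(t)\|\le\|w-e(2t)\|\le2\|w-e(t)\|.\tag{3.9}$$

To verify them, let $a=w-e(t)$ and $b=w-e(2t)$. By (2.1), $\langle a-tTw,a-b\rangle\le0$ and $\langle b-2tTw,b-a\rangle\le0$. Twice the first plus the second gives $\langle2a-b,a-b\rangle\le0$. By Cauchy–Schwarz, $(2\|a\|-\|b\|)(\|a\|-\|b\|)\le0$, which is (3.9).

If every $t=2^{-k}$ were rejected, then $e(1)\ne w$, and (3.9) would give

$$0<\tau\|w-e(1)\|\le\frac{\tau\|w-e(t)\|}{t}<\|Tw-Te(t)\|$$

for all these $t$. The right side is bounded, because $e(t)\to P_Kw$ as $t\to0$. Hence $e(t)\to w$, and the right side tends to zero, a contradiction. So the search terminates.

Lemma 3.1(a) follows from (3.8) and Cauchy–Schwarz, with $\theta=\max\{\lambda,\tau\}$. For (b), let $w_n-e_n\to0$ along a subsequence. Only indices with $\tau_n<1$ need attention. For these, the trial point $e_n'=P_K(w_n-2\tau_nTw_n)$ was rejected. By (3.9), $w_n-e_n'\to0$ and

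$$\frac{\|w_n-e_n\|}{\tau_n}\le\frac{\|w_n-e_n'\|}{\tau_n}<\frac2\tau\|Tw_n-Te_n'\|\to0.\qquad\square$$

## 4. Counterexamples

Each example below satisfies Assumption 3.1 and two of the conditions $(B_1)$–$(B_3)$, and each refutes [1, Theorem 3.1]. Throughout, we take

$$H_1=H_2=Q=\mathbb R,\quad B=I,\quad S=0,\quad Mu=u-1,\quad\mu=\tau=\tau_1=\tfrac12,$$
$$\phi_n=\psi_n=p_n=q_n=0,\qquad\epsilon_n=\xi_n=(n+1)^{-2}.$$

The restriction on $\mu$ in [1] reads $\mu<2/(1+\epsilon_*)^2$ here, with $\epsilon_*\in(0,1)$, so it is satisfied. We have $\lambda_n=\lambda_1$ and $w_n=u_n$, and Algorithm 3.1 becomes

$$e_n=P_K(u_n-\tau_nTu_n),\qquad d_n=e_n-\tau_n(Te_n-Tu_n),$$
$$u_{n+1}=\gamma_nu_n+(1-\gamma_n)d_n+\tfrac12\beta_n(1-d_n).$$

**Example 4.1** (omitting $(B_1)$). Let $K=(-\infty,0]$, $T=0$, $\beta_n=1/(n+1)$ and $\gamma_n=1-\beta_n$. Then $\Gamma=\Gamma^*=K$, and the solution of (1.1) is $0$. Conditions $(B_2)$ and $(B_3)$ hold. However, $u_1=\frac12$ gives $d_n=0$ and $u_n=\frac12$ for all $n\ge1$.

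**Example 4.2** (omitting $(B_2)$). Let $K=\mathbb R$, $\gamma_n=0$ and

$$Tu=\operatorname{sgn}(u)\min\{1,\sqrt{|u|}\}.$$

This operator is monotone and uniformly continuous. Thus $\Gamma=\Gamma^*=\{0\}$, and $(B_1)$ and $(B_3)$ hold for every admissible $\{\beta_n\}$. The sequence $\tau_n$ is nonincreasing, and $|d_n-u_n|=\tau_n|Te_n|\le\tau_n$. We need two observations.

*(i) If $u_n\to0$, then $\tau_n\to0$.* Indeed, $e_n\to0$ as well. Since $u_n=0$ implies $u_{n+1}\ne0$, there are infinitely many $n$ with $u_n\ne0$. For large such $n$, the points $u_n$ and $e_n$ are distinct and lie in $[-1,1]$, so

$$\tau_{n+1}\le\frac{\tau|u_n-e_n|}{|Tu_n-Te_n|}\le\tau\left(\sqrt{|u_n|}+\sqrt{|e_n|}\right)\to0.$$

*(ii) If $u_n\le\frac12$ and $\tau_n\le\beta_n/8$, then $u_{n+1}\ge u_n+\beta_n/8$.* This follows from $u_{n+1}\ge u_n-\tau_n+\frac12\beta_n(1-u_n)$.

Fix any starting point and construct $\{\beta_n\}$ in rounds $k=1,2,\dots$, each with two phases.

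1. Use $\beta_n=1/(n+1)$ for at least one step, and continue until the current step size is at most $1/(8(k+1))$.
2. Then use $\beta_n=1/(k+1)$ for as long as $u_n\le\frac12$.

If some first phase never ended, all hypotheses of Theorem 3.1 would hold. We would then have $u_n\to0$ and $\inf\tau_n>0$, contrary to (i). Every second phase ends by (ii).

In round $k$ we have $n\ge k$, so $1/(n+1)\le\beta_n\le1/(k+1)$. The resulting sequence $\{\beta_n\}$ therefore satisfies $(A_4)$ and $(A_5)$. Yet $u_n>\frac12$ at the end of every round, so $u_n\not\to0$.

**Example 4.3** (omitting $(B_3)$). We adapt a standard quasimonotone example (see [9]). Let $K=[-1,\infty)$, $Tu=|u|$, $\gamma_n=0$ and $\beta_n=1/(n+1)$. The operator $T$ is $1$-Lipschitz, and it is quasimonotone because it is nonnegative. Hence $\tau_n=\frac12$, and $(B_1)$ and $(B_2)$ hold. Directly from the definitions,

$$\Gamma=\{-1,0\},\qquad\Gamma^*=\{-1\}.$$

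If $u_n\ge0$, then $d_n=\frac34u_n$ and $u_{n+1}\ge0$. So for $u_1\ge0$ the iterates do not converge to a point of $\Gamma^*$.

If we take $Mu=u+\frac12$ instead, then (1.1) has no solution at all, because

$$M(0)\,(-1-0)=M(-1)\,(0+1)=-\tfrac12.$$

Thus the printed theorem fails whether the upper-level problem is posed over $\Gamma$ or over $\Gamma^*$.

## 5. Conclusion

The main theorem of [1] is false under its stated hypotheses. With $(B_1)$–$(B_3)$ added, strong convergence to the point of $VI(\Gamma^*,M)$ follows from the estimate (3.2) and the threshold inequality (3.6). None of the three conditions can be deleted.

In particular, suppose that Assumption 3.1 and $(B_1)$ hold and that $S$ and $T$ are regular. Then the original algorithm solves the BSVIP when $S$ and $T$ are Lipschitz, and the backtracking version solves it when they are only uniformly continuous. In both cases $M$ need not be Lipschitz, and $\mu>0$ is arbitrary.
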